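\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Brownian motion in a truncated Weyl chamber of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K\"onig and Schmid found, in fixed dimension $k$, the asymptotics of the probability that Brownian motion stays up to time $t$ in a Weyl chamber of type A, C or D truncated by a box of size $r$. We let $k$ grow as well, for starting points $x$ with $|x|^2(1/t+k/r^2)\to0$. We locate the boundaries of the polynomial regime and of the regime governed by the principal eigenvalue. The crossover at the first boundary is a power of the GOE Tracy--Widom distribution function, and at the second it is a double exponential. In between we determine the logarithm of the probability up to an error $O(k^2t/r^2)$, and a third-order phase transition appears. In type A we also show that their large-deviation principle for the endpoints holds for all starting points if and only if $kt/r^2\to\infty$.
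\end{abstract}

\section{Introduction}\label{sec-Intro}

\noindent The aim of this paper is to describe how long a Brownian motion of high dimension survives in a truncated Weyl chamber. Let $B$ be a standard Brownian motion in $\R^k$, $k\ge2$, started at $x$ under $\P_x$. Put
$$
W=\{x\in\R^k\colon x_1<\dots<x_k\},\qquad I=(-\tfrac\pi2,\tfrac\pi2),\qquad U=W\cap I^k .
$$
We write $\tau_V$ for the exit time from a set $V$, $h(x)=\prod_{i<j}(x_j-x_i)$ for the Vandermonde determinant, and $\alpha=k(k-1)/2$ for its degree. Let $\lambda$ be the principal Dirichlet eigenvalue of $-\frac12\Delta$ in $U$, and $f$ its positive $L^2$-normalised eigenfunction. The main theorem of K\"onig and Schmid \cite[Thm.~1.1]{KS} states that, for fixed $k$ and $x\in W$, as $t\to\infty$ with $r=r(t)$,
\begin{equation}\label{KSasy}
\P_x(\tau_{rU}>t)\sim h(x)
\begin{cases}
K_0\,r^{-\alpha}\e^{-\lambda t/r^2},&\mbox{if }1\ll r\ll\sqrt t,\\
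K_\rho\, t^{-\alpha/2},&\mbox{if }r\sim\rho\sqrt t,\\
K_\infty\, t^{-\alpha/2},&\mbox{if }\sqrt t\ll r.
\end{cases}
\end{equation}
With limits taken inside $W$, the constants are
\begin{equation}\label{Kdef}
K_0=\lim_{x\to0}\frac{f(x)}{h(x)}\int_Uf,\quad
K_\rho=\lim_{x\to0}\frac{\P_x(\tau_{\rho U}>1)}{h(x)},\quad
K_\infty=\lim_{x\to0}\frac{\P_x(\tau_{W}>1)}{h(x)}.
\end{equation}
The error bound in \cite[Lemma~3.1]{KS} also controls growing $k$, but it requires $t>14r^2$.

What becomes of \eqref{KSasy} when $k$ diverges? It turns out that the relevant parameter is
$$
\sigma=8kt/r^2,
$$
and that the transition at $r\asymp\sqrt t$ splits into two, one at $\sigma=\pi^2$ and one at $\sigma=4\log k$. Both lie far below the range $t>14r^2$. To describe them we need the GOE Tracy--Widom distribution function $F_1$ and the function
\begin{equation}\label{Phidef}
\begin{aligned}
\Phi(\sigma)&=\min_{\phi\le1}\mathcal I_\sigma(\phi)-\tfrac34-\tfrac12\log\sigma,\\
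\mathcal I_\sigma(\phi)&=-\iint\log|u-v|\,\phi(u)\phi(v)\,\d u\,\d v+\frac\sigma2\int u^2\phi(u)\,\d u .
\end{aligned}
\end{equation}
The minimum is over probability densities on $\R$ that are bounded by one. The following is an abridged form of our main result, Theorem~\ref{thm-exit}.

\begin{theorem}\label{thm-main}
Let $k\to\infty$, and let $t,r>0$ and $x\in rU$ depend on $k$ in such a way that $|x|^2(1/t+k/r^2)\to0$. Put $s=k^{2/3}(1-\sigma/\pi^2)$. Then
$$
\frac{\P_x(\tau_{rU}>t)}{h(x)}=
\begin{cases}
K_0\,r^{-\alpha}\e^{-\lambda t/r^2}\exp\big(k^2\e^{-\sigma/2}+o(1)\big),&\mbox{if }\sigma\ge4\log k-O(1),\\[1mm]
K_\infty\,t^{-\alpha/2}\exp\big(-\alpha\Phi(\sigma)+O(k\sigma)\big),&\mbox{if }\sigma\ge\pi^2,\\[1mm]
K_\infty\,t^{-\alpha/2}\,F_1(s)^4\,(1+o(1)),&\mbox{if }\sigma\le\pi^2+O(k^{-2/3}).
\end{cases}
$$
\end{theorem}

The dependence on $x$ is settled by the inequality
\begin{equation}\label{sandwichintro}
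1-\frac{|x|^2}2\Big(\frac1t+\frac k{r^2}\Big)\le\frac{\P_x(\tau_{rU}>t)}{K_{r/\sqrt t}\,h(x)\,t^{-\alpha/2}}\le1,
\end{equation}
which we prove for all $k\ge2$, $t,r>0$ and $x\in rU$. For fixed $k$ it gives back \eqref{KSasy}. For growing $k$, the first and third lines of Theorem~\ref{thm-main} show how far the corresponding lines of \eqref{KSasy} remain true; see Corollary~\ref{cor-sharp}. The middle line is a statement on the logarithmic scale only, and its error term exceeds the main term when $\sigma-\pi^2\ll k^{-1/3}$.

Without the constraint $\phi\le1$, the minimum of $\mathcal I_\sigma$ is $\frac34+\frac12\log\sigma$, and it is attained at a semicircle density of height $\sqrt\sigma/\pi$. Hence $\Phi$ vanishes precisely on $(0,\pi^2]$. The constrained problem was solved in terms of elliptic integrals by Douglas and Kazakov \cite{DK}. L\'evy and Ma\"ida \cite{LM} give a rigorous treatment, and their Theorem~1.1 yields $\Phi(\sigma)\sim(\sigma-\pi^2)^3/(3\pi^6)$ as $\sigma\downarrow\pi^2$. The transition at $\pi^2$ is therefore of third order.

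The closest earlier work concerns non-colliding paths that are pinned at \emph{both} ends. For these, Forrester, Majumdar and Schehr \cite{FMS} found the Douglas--Kazakov transition and the law $F_1$; see also \cite{SMCF}. The convergence to $F_1$ was proved by Liechty \cite{Lie}, and Nguyen and Remenik \cite{NR} gave Fredholm determinant formulas. In the non-exit problem the endpoints are free. Izumi and Katori \cite{IK} expressed $K_\rho/K_\infty$ as a Pfaffian of integrals of theta functions, but we know of no large-$k$ analysis of this quantity. The difficulty is that its eigenfunction expansion has terms of both signs, unlike the one for pinned paths. We get around this differently in each regime: by character theory in the first, by Nash's inequality in the second, and in the third by writing $K_\rho/K_\infty$ as the mean of a random sign.

Our second result concerns the empirical measure of the endpoints,
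\begin{equation}\label{mudef}
\mu_k=\frac1k\sum_{i=1}^k\delta_{\sin(B_i(t)/r)} .
\end{equation}
Conditionally on $\{\tau_{rU}>t\}$, it satisfies a large-deviation principle with speed $k^2$ if $t\ge16r^2$ \cite[Thm.~1.2]{KS}. In Theorem~\ref{thm-LDP} we show that this principle holds for all starting points if and only if $kt/r^2\to\infty$.

As in \cite{KS}, we treat the non-exit problem for three types of chamber. Type A is the one above, and the other two are
$$
\begin{array}{llll}
\mbox{C:}&W=\{0<x_1<\dots<x_k\},&h(x)=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2),&\alpha=k^2,\\[1mm]
\mbox{D:}&W=\{|x_1|<x_2<\dots<x_k\},&h(x)=\prod_{i<j}(x_j^2-x_i^2),&\alpha=k^2-k.
\end{array}
$$
The definitions of $U,\lambda,f$ and \eqref{Kdef} carry over. We put $b=1$ in type A and $b=2$ in types C and D, and from now on we use the notation
\begin{equation}\label{param}
\rho=r/\sqrt t,\qquad T=\rho^{-2},\qquad\sigma=8bkT .
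\end{equation}

Section~\ref{sec-Eig} collects consequences of the eigenfunction expansion that hold in every dimension. Section~\ref{sec-exit} proves the main result, and Section~\ref{sec-LDP} treats the endpoints. The letter $L$ denotes constants that do not depend on $k,t,r,x$ and may change from line to line.

\section{Eigenfunction expansions and characters}\label{sec-Eig}

\noindent We start from the following facts of \cite[Section~2]{KS}. Let $e_m(u)=\cos mu$ for odd $m$ and $e_m(u)=\sin mu$ for even $m$. Let $l$ run through the strictly increasing $k$-tuples of positive integers; in type C all entries are even, and in type D all have the same parity. Up to a factor independent of $l$, the functions $f_l(x)=\pm\det[e_{l_i}(x_j)]$ form an orthonormal basis of Dirichlet eigenfunctions in $U$, with eigenvalues $\lambda_l=|l|^2/2$. The smallest index $l^0$ gives $\lambda=b^2k^3/6+O(k^2)$ and
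\begin{equation}\label{psidef}
f(x)\int_Uf=K_0\,h(x)\psi(x),\qquad\psi(x)=\frac{h(\sin x)}{h(x)}\prod_{i=1}^k\cos x_i .
\end{equation}
We use these formulas on all of $\R^k$. With $\sinc u=(\sin u)/u$,
\begin{equation}\label{psiprod}
\psi(x)=\prod_i\cos x_i\times
\begin{cases}
\prod_{i<j}\cos\frac{x_i+x_j}2\,\sinc\frac{x_j-x_i}2&\mbox{in type A},\\[1mm]
\prod_{i<j}\sinc(x_i+x_j)\sinc(x_j-x_i)&\mbox{in type D},
\end{cases}
\end{equation}
and type C differs from type D by the factor $\prod_i\sinc x_i$.

Introduce the angles $\theta_i=\frac\pi2-x_i$, $\theta_i=2x_i$ and $\theta_i=\pi-2x_i$ in types A, C and D, respectively. Then $e_m(x_i)=\pm\sin(m\theta_i/b)$, and $U$ becomes an alcove of the compact group $G$, where $G={\rm Sp}(k)$ in types A and C, and $G={\rm Spin}(2k+1)$ in type D. By Weyl's formula, the signs can be chosen so that the functions $\chi_l=f_l/f$ are the irreducible characters of $G$. The highest weight $\mu$ of $\chi_l$ is given by $\mu_i=(l_{k+1-i}-l^0_{k+1-i})/b$.

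Let $\P_f$ be the probability measure on $U$ with density proportional to $f$, and $\E_f$ its expectation. Put
\begin{equation}\label{qdef}
q_T(x,y)=\sum_l\e^{-T(\lambda_l-\lambda)}\chi_l(x)\chi_l(y),\qquad w_T(x)=\E_f\,q_T(x,\cdot).
\end{equation}
The motion killed at $\partial U$ has transition density $\e^{-\lambda T}f(x)f(y)q_T(x,y)$. Brownian scaling and \eqref{psidef} therefore give
\begin{equation}\label{basic}
\begin{aligned}
\P_x(\tau_{rU}>t)&=K_0\,r^{-\alpha}h(x)\,\e^{-\lambda T}\psi(x/r)\,w_T(x/r),\\
K_\rho&=K_0\,\rho^{-\alpha}\e^{-\lambda T}w_T(0).
\end{aligned}
\end{equation}

\begin{lemma}[Convexity]\label{lem-convex}
Let $T>0$, and let $u=w_T$ or $u=q_T(x,\cdot)$ with $x\in\overline U$. Then $u>0$, and $\log u(y)+|y|^2/(2T)$ is convex on $\R^k$.
\end{lemma}

\begin{proof}
Give $G$ the bi-invariant metric for which the above parametrisation of the maximal torus by $x\in\R^k$ is a local isometry. Straight lines are then mapped to geodesics, and $\chi_l$ is an eigenfunction of $-\frac12\Delta_G$ with eigenvalue $\lambda_l-\lambda$. Thus $u$ defines a class function that solves $\partial_Tu=\frac12\Delta_Gu$. It is nonnegative on the alcove and has Haar mean one, so it is strictly positive.

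Hamilton's matrix Harnack inequality \cite{Ham} says that $\nabla^2\log u\ge-1/T$ for every positive solution of this equation on a compact manifold with nonnegative sectional curvature and parallel Ricci tensor. A bi-invariant metric has both properties.
\end{proof}

The next lemma rests on the reflection principle for alcoves, as in \cite{DM}.

\begin{lemma}[Sign formula]\label{lem-sign}
The function $w_T$ is even. If $Y$ has density proportional to $h(y)\e^{-|y|^2/2}$ on $W$, then
\begin{equation}\label{signformula}
K_\rho/K_\infty=\E[\sign\psi(Y/\rho)].
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ is odd under the reflection in each wall of $U$. Hence $\sign f(B(u))$ has mean zero whenever $B$ starts on the hyperplane of such a wall. The strong Markov property at $\tau_U$ and at $\tau_W$ gives, for $x\in U$,
$$
\P_x(\tau_U>T)=\E_x[\sign f(B(T))]=\E_x[\sign\psi(B(T));\tau_W>T].
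$$
Divide by $\P_x(\tau_W>T)$ and let $x\to0$. The law of $B(T)$ given $\{\tau_W>T\}$ tends to that of $\sqrt T\,Y$ \cite{Gra,KT}, and \eqref{signformula} follows.

By analyticity, $\e^{-\lambda T}f(x)w_T(x)\int_Uf=\E_x[\sign f(B(T))]$ for all $x\in\R^k$. Since $f(-x)=(-1)^\alpha f(x)$, the function $w_T$ is even.
\end{proof}

We now introduce two sums with positive terms. For $\nu\in\{0,1\}$ and $n\ge1$, let $m$ run through the strictly increasing $n$-tuples in $\{1+\nu,3+\nu,\dots\}$, and let $m^0$ be the smallest one. Put $d_\nu(m)=\prod_im_i^\nu\prod_{i<j}(m_j^2-m_i^2)$ and
$$
S_n^\nu(T)=\sum_m\omega_T(m),\qquad\omega_T(m)=\frac{d_\nu(m)^2}{d_\nu(m^0)^2}\,\e^{-T(|m|^2-|m^0|^2)/2}.
$$
Abbreviate $n_0=\lceil k/2\rceil$, $n_1=\lfloor k/2\rfloor$ and $\Sigma(T)=q_T(0,0)$.

\begin{lemma}[Values at the origin]\label{lem-origin}
In types A, C and D, respectively, $\Sigma$ equals $S^0_{n_0}S^1_{n_1}$, $S^1_k$ and $S^0_k$. In type C, moreover, $\chi_l(0)\E_f\chi_l\ge0$ for every $l$, and
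\begin{equation}\label{factorC}
w_T(0)=S^0_{n_0}(4T)\,S^1_{n_1}(4T).
\end{equation}
\end{lemma}

\begin{proof}
We ignore factors that do not depend on $l$. They are fixed by the fact that the term $l=l^0$ of each series equals one.

We have $\chi_l(0)\propto\pm\lim_{x\to0}\det[e_{l_i}(x_j)]/h(x)$. By Taylor expansion, this is $\pm d_1(l)$ in type C. In type D it is $\pm d_0(l)$ for odd entries and zero for even entries. In type A it is $\pm\det[e_{l_i}^{(j-1)}(0)]$, which splits into a cosine block and a sine block. It vanishes unless $l$ has $n_0$ odd entries $m$ and $n_1$ even entries $m'$, and then it equals $\pm d_0(m)d_1(m')$. This proves the formulas for $\Sigma$.

In type C write $l=2a$. Then
\begin{equation}\label{termC}
\chi_l(0)\,\E_f\chi_l\propto d_1(a)\int_{0<\theta_1<\dots<\theta_k<\pi}\det[\sin a_i\theta_j]\,\d\theta .
\end{equation}
The right-hand side is symmetric in $a$, so we may list the odd entries $m$ of $a$ before the even entries $m'$. By de Bruijn's formula \cite{dB}, the integral is the Pfaffian of the matrix $[J(a_i,a_j)]$, where
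$$
J(u,v)=\int_0^\pi\!\!\int_0^\pi\sign(\theta'-\theta)\sin u\theta\,\sin v\theta'\,\d\theta\,\d\theta' .
$$
For odd $k$ the matrix is bordered by the numbers $\int_0^\pi\sin a_i\theta\,\d\theta$, which are $2/a_i$ for odd $a_i$ and zero otherwise. Direct integration gives $J(u,v)=0$ if $u,v$ have the same parity, and $J(u,v)=4v/(u(u^2-v^2))$ for odd $u$ and even $v$. So the Pfaffian vanishes unless $m$ has $n_0$ entries. In that case it is a Cauchy determinant, with a column of ones added for odd $k$, and is proportional to
$$
\frac{\prod_jm'_j}{\prod_im_i}\cdot\frac{d_0(m)\,d_0(m')}{\prod_{i,j}(m_j'^2-m_i^2)} .
$$
On the other hand, $d_1(a)=d_1(m)d_1(m')\prod_{i,j}(m_j'^2-m_i^2)$. Thus \eqref{termC} is proportional to $d_0(m)^2d_1(m')^2$. Since $\lambda_l=2|m|^2+2|m'|^2$, we obtain \eqref{factorC}.
\end{proof}

\section{Exit regimes}\label{sec-exit}

\noindent Three estimates prepare the proof of the main theorem. Put
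$$
\Psi(\sigma)=\frac32+\frac\sigma{24}-\min_{\phi\le1}\mathcal I_\sigma(\phi).
$$
The first two terms are the value of $\mathcal I_\sigma$ at the uniform density on $[-\frac12,\frac12]$, which has the least second moment among densities bounded by one. So $\Psi$ is nonnegative, nonincreasing and convex. In particular it is bounded and Lipschitz on each interval $[\eps,\infty)$.

The minimiser $\phi_*$ is unique, hence even, and compactly supported. Its effective potential $V(u)=-2\int\log|u-v|\phi_*(v)\,\d v+\sigma u^2/2$ satisfies
\begin{equation}\label{EL}
V(u)\le V(u')\qquad\mbox{for }u\in{\rm supp}\,\phi_*,\ u'\in{\rm supp}(1-\phi_*);
\end{equation}
see \cite{DS} or \cite[Section~4]{LM}. The uniform density violates \eqref{EL}, because its potential has slope $-\infty$ at $\frac12$. Hence $\Psi>0$.

The first estimate is a quantitative form of the usual Coulomb gas argument for discrete ensembles \cite{J00,LM}.

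\begin{lemma}\label{lem-gas}
Uniformly in $k\ge2$ and $\sigma\ge\frac12$, we have $\log\Sigma(2T)=2\alpha\Psi(\sigma)+O(k\sigma)$.
\end{lemma}

\begin{proof}
Put $N=2n+\nu$. We show that
\begin{equation}\label{gas}
\log S_n^\nu(T)=\tfrac12N^2\Psi(a)+O(Na)\qquad\mbox{if }a:=4NT\ge\tfrac12 .
\end{equation}
This suffices: by Lemma~\ref{lem-origin}, $\Sigma(2T)$ is a product of $2/b$ such sums at time $2T$, each with $N\in\{bk,bk+1\}$, and $2\alpha=bk^2+O(k)$.

Let $X$ consist of the points $\pm m_i/2$, together with $0$ if $\nu=1$. The Vandermonde determinant of these $N$ points is a constant multiple of $d_\nu(m)^2\prod_im_i$. Let $\phi_m$ be the indicator function of the union of the intervals of length $1/N$ centred at the points of $X/N$. It is a probability density, and $\phi_{m^0}$ is uniform on $[-\frac12,\frac12]$. For integers $j\ne0$ we have $\int_0^1\int_0^1\log|j+u-v|\,\d u\,\d v=\log|j|+O(j^{-2})$. Also $N^3\int u^2\phi_m=|m|^2/2+N/12$. Therefore, uniformly in $m$ and $T$,
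\begin{equation}\label{omega}
\omega_T(m)=\prod_i\frac{m_i^0}{m_i}\cdot\exp\Big(\frac{N^2}2\Big[\frac32+\frac a{24}-\mathcal I_a(\phi_m)\Big]+O(N)\Big).
\end{equation}

For the upper bound apply \eqref{omega} at $T'=T-1/(8N^2)$. This changes $a$ by $1/(2N)$ and shows that $\omega_{T'}(m)\le\exp(\frac12N^2\Psi(a)+O(N))$. Moreover
$$
\sum_m\frac{\omega_T(m)}{\omega_{T'}(m)}=\sum_m\e^{-(|m|^2-|m^0|^2)/(16N^2)}\le\e^{N}\frac{(LN)^n}{n!}\le\e^{LN}.
$$

For the lower bound let $\phi_*$ minimise $\mathcal I_a$. We can choose $u'\in[-1,1]$ in \eqref{EL}. Since $\phi_*\le1$, every $u$ in its support satisfies
$$
\frac a2(u^2-1)\le2\int_{-1/2}^{1/2}\log\Big(1+\frac{|u|+1}{|v|}\Big)\d v ,
$$
so that $|u|\le L$. Choose $y_i>0$ with $N\int_0^{y_i/N}\phi_*=m_i^0/2$. Then $y_1\ge m_1^0/2$ and $y_{i+1}\ge y_i+1$. Rounding $2y_i$ down to an integer of the parity of $m_i^0$ gives an admissible tuple $m$. It has $m_i\le LN$, so the product in \eqref{omega} is at least $\e^{-LN}$. The function $Q(u)=\int_{-\infty}^u(\phi_m-\phi_*)$ is $O(1/N)$ and vanishes outside $[-L,L]$. Integration by parts gives
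$$
\mathcal I_a(\phi_m)-\mathcal I_a(\phi_*)=\int Q(u)\Big[{\rm p.v.}\!\int\frac{\phi_m(v)+\phi_*(v)}{u-v}\,\d v-au\Big]\d u .
$$
This is $O(a/N)$, because the Hilbert transform is bounded on $L^2$. The single term $\omega_T(m)$ now yields the lower bound in \eqref{gas}.
\end{proof}

The second estimate is an $L^2$ bound of the kind used to prove cutoff on compact groups \cite{Mel}.

\begin{lemma}\label{lem-L2}
For every $c>0$, $\Sigma(2T)$ is bounded uniformly in all sufficiently large $k$ and $\sigma\ge4\log k-c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-origin} and monotonicity in $T$, it suffices to bound $S_n^\nu(T)$ for large $n$ and $4nT=2\log n-c'$, with $c'>0$ fixed. Write $m_{n+1-i}=m^0_{n+1-i}+2\mu_i$, where $\mu$ is a partition with at most $n$ rows. Summing over its boxes,
\begin{equation}\label{content}
\tfrac12(|m|^2-|m^0|^2)=4\sum_{(i,j)\in\mu}(n+j-i+\nu/2).
\end{equation}
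The ratio $d_\nu(m)/d_\nu(m^0)$ is the dimension of the representation of ${\rm SO}(2n+1)$ or ${\rm Sp}(n)$ with highest weight $\mu$. It is at most the dimension of the Schur module of shape $\mu$ for ${\rm GL}(2n+1)$. By the hook-content formula it is thus at most $\mathcal H_\mu^{-1}\prod_{(i,j)\in\mu}(2n+j)$, where $\mathcal H_\mu$ is the product of the hook lengths. Since $(2n+j)^2\le4n^2\e^{j/n}$ and $4T\ge1/n$,
$$
\omega_T(m)\le\mathcal H_\mu^{-2}\prod_{(i,j)\in\mu}4\e^{c'}n^{2i/n}.
$$
By convexity, $n^{\ell/n}\le2\ell$ for $1\le\ell\le n$. So a column of length $\ell$ contributes $\prod_{i\le\ell}n^{2i/n}\le(2\ell)^{\ell+1}\le L^\ell\ell!$. The product of $\ell!$ over all columns is at most $\mathcal H_\mu$, and the hook length formula gives $\mathcal H_\mu\ge\sqrt{|\mu|!}$. Hence $\omega_T(m)\le L^{|\mu|}/\sqrt{|\mu|!}$. This is summable, as there are at most $2^d$ partitions of $d$.
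\end{proof}

For the third estimate we index characters by their highest weights $\mu$. We only need weights that are partitions, since the spin characters of type D vanish at $x=0$ by the proof of Lemma~\ref{lem-origin}. Let $\tilde p_j=2\sum_i\cos j\theta_i$. The trace of the $j$-th power in the standard representation is $p_j=\tilde p_j$ in types A and C, and $p_j=\tilde p_j+1$ in type D.

We use Littlewood's universal characters \cite{KoT}. For $\mu$ with at most $k$ rows, $\chi_\mu$ is a polynomial in $p_1,p_2,\dots$ that does not depend on $k$. Writing Schur functions as polynomials in power sums, these polynomials are determined by the formal identity
\begin{equation}\label{Cauchy}
\sum_\mu\chi_\mu\,s_\mu(P)=\exp\sum_{j\ge1}\frac1j\Big(p_jP_j-\frac{P_j^2\mp P_{2j}}2\Big).
\end{equation}
Here the sum is over all partitions, and the upper sign belongs to types A and C. Equivalently,
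\begin{equation}\label{branch}
\chi_\mu=\sum_{\beta,\gamma}\epsilon_\gamma\,c^\mu_{\beta\gamma}\,s_\beta(p),
\end{equation}
with $\epsilon_\emptyset=1$, certain $\epsilon_\gamma\in\{0,\pm1\}$, and the Littlewood--Richardson coefficients $c^\mu_{\beta\gamma}\le2^{|\mu|}$. If $p_j$ is given degree $j$, then $\chi_\mu-s_\mu(p)$ has degree less than $|\mu|$.

Put $j_0=2/b$. Let $\Xi=p_2+1$ in type A, and $\Xi=p_1$ in types C and D.

\begin{lemma}\label{lem-moments}
For all $k\ge2$ and all partitions $\mu$ with at most $k$ rows, $|\E_f\chi_\mu|\le L^{|\mu|}$. As $k\to\infty$, the moments of $\Xi$ under $\P_f$ converge to those of a centred normal variable of variance $2j_0$.
\end{lemma}

\begin{proof}
We use loop equations, following Johansson \cite{J98}. In type D replace $x_1$ by $|x_1|$, which changes neither $f$ nor the $p_j$. Under $\P_f$, the ordered angles then have a density on $\{0<\theta_1<\dots<\theta_k<\pi\}$ proportional to
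$$
\delta(\theta)=\prod_{i<j}\sin\frac{\theta_j-\theta_i}2\sin\frac{\theta_j+\theta_i}2\ \prod_i\sin\theta_i ,
$$
with $\sin(\theta_i/2)$ in place of $\sin\theta_i$ in type D. We have $-\nabla^2\log\delta\ge(k-1)/2$ and $|\nabla p_j|\le2j\sqrt k$. Gaussian concentration for uniformly log-concave measures \cite[Ch.~5]{BGL} gives, in the norm of $L^n(\P_f)$,
\begin{equation}\label{conc}
\|p_j-\E_fp_j\|_n\le Lj\sqrt n,\qquad j,n\ge1 .
\end{equation}

Let $\xi_j=(\sin j\theta_i)_{i\le k}$ and $\mathcal D_j={\rm div}\,\xi_j+\xi_j\cdot\nabla\log\delta$. The field $\delta\xi_j$ has no flux through the boundary. So for smooth $\varphi$,
\begin{equation}\label{loop}
\E_f[\mathcal D_j\varphi]=-\E_f[\xi_j\cdot\nabla\varphi].
\end{equation}
To compute $\mathcal D_j$, let $\vartheta,\vartheta'$ run through the $2k$ angles $\pm\theta_i$. Put $c_i=\cos\theta_i$ in types A and C, and $c_i=1$ in type D. Then
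$$
\xi_j\cdot\nabla\log\delta=\frac18\sum_{\vartheta\ne\vartheta'}(\sin j\vartheta-\sin j\vartheta')\cot\frac{\vartheta-\vartheta'}2+\frac12\sum_ic_i\frac{\sin j\theta_i}{\sin\theta_i}.
$$
The summand of the first sum equals $\cos j\vartheta+\cos j\vartheta'+2\sum_{a=1}^{j-1}\cos(a\vartheta+(j-a)\vartheta')$. Consequently
\begin{equation}\label{Dj}
\mathcal D_j=\frac{2k+j}4\,\tilde p_j+\frac14\sum_{a=1}^{j-1}\tilde p_a\tilde p_{j-a}+\frac12\sum_ic_i\frac{\sin j\theta_i}{\sin\theta_i}.
\end{equation}
Take $\varphi=1$ in \eqref{loop} and use $|\tilde p_{j-a}|\le2k$. This gives $|\E_f\tilde p_j|\le\sum_{a<j}\E_f|\tilde p_a|+j$. By \eqref{conc} and induction on $j$,
\begin{equation}\label{pbound}
\|p_j\|_n\le L2^j\sqrt n .
\end{equation}

Let $\beta$ be a partition of $d$, and let $\eta$ be a partition of $d$ with $\ell$ parts. By Frobenius' formula and the orthogonality of characters of the symmetric group, the coefficient of $p_\eta=\prod_ip_{\eta_i}$ in $s_\beta$ has modulus at most $z_\eta^{-1/2}$. Here $z_\eta$ is the order of the centraliser of a permutation of cycle type $\eta$. Since $\eta$ has at most $2^d$ distinct rearrangements, $z_\eta\ge2^{-d}\ell!$. H\"older's inequality and \eqref{pbound} give $\E_f|p_\eta|\le L^d\ell^{\ell/2}$. It follows that $|\E_fs_\beta(p)|\le L^d$, and \eqref{branch} proves the first assertion.

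By \eqref{Dj} and \eqref{pbound}, with errors bounded in every $L^n(\P_f)$,
$$
\mathcal D_{j_0}=\tfrac k2\,\Xi+O(1),\qquad\xi_{j_0}\cdot\nabla\Xi=-j_0k+\tfrac{j_0}2\tilde p_{2j_0}=-j_0k+O(1).
$$
So \eqref{loop} with $\varphi=\Xi^n$ gives $\E_f\Xi^{n+1}=2j_0n\,\E_f\Xi^{n-1}+O(1/k)$ for each $n\ge0$. This is the recursion of the normal moments.
\end{proof}

We can now state the main result in full, in the notation \eqref{param}.

\begin{theorem}[Non-exit probability in growing dimension]\label{thm-exit}
The following hold in each of the types A, C and D.
\begin{enumerate}
\item[(i)] For all $k\ge2$, $t,r>0$ and $x\in rU$,
$$
1-\frac{|x|^2}2\Big(\frac1t+\frac k{r^2}\Big)\le\e^{-|x|^2/(2t)}\psi(x/r)\le\frac{\P_x(\tau_{rU}>t)}{K_\rho\,h(x)\,t^{-\alpha/2}}\le1 .
$$
\item[(ii)] For every $c>0$, as $k\to\infty$, uniformly in $\sigma\ge4\log k-c$,
$$
K_\rho\sim K_0\,\rho^{-\alpha}\e^{-\lambda/\rho^2}\exp\big(bk^2\e^{-\sigma/2}\big).
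$$
\item[(iii)] As $k\to\infty$, uniformly in $\sigma>0$,
$$
K_\rho/K_\infty=F_1(s)^{4/b}+o(1),\qquad s=(bk)^{2/3}(1-\sigma/\pi^2).
$$
\item[(iv)] There is an absolute constant $L$ such that, for all $k\ge2$ and $\sigma>0$,
$$
\big|\log(K_\rho/K_\infty)+\alpha\Phi(\sigma)\big|\le Lk(1+\sigma).
$$
\end{enumerate}
\end{theorem}

\noindent{\it Remark.} Theorem~\ref{thm-main} is the case of type A. For fixed $k$, the function $\rho\mapsto K_\rho$ is continuous, $K_\rho\to K_\infty$ as $\rho\to\infty$ by \eqref{signformula}, and $w_T(0)\to1$ as $T\to\infty$. In view of \eqref{basic}, part (i) therefore contains \eqref{KSasy}, uniformly for $|x|=o(\min\{r,\sqrt t\})$.

\begin{proof}[Proof of (i)]
By scaling we may take $r=1$ and $t=T$. By \eqref{basic}, the quotient in (i) equals $\psi(x)w_T(x)/w_T(0)$. The function $\log w_T(x)+|x|^2/(2T)$ is convex and even by Lemmas~\ref{lem-convex} and~\ref{lem-sign}, so it is minimal at $0$. This is the second inequality.

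On $U$, all factors in \eqref{psiprod} lie in $(0,1]$. From $\cos u\ge1-u^2/2$ and $\sinc u\ge1-u^2/6$ we get $\psi(x)\ge1-\frac{k+1}3|x|^2\ge1-\frac k2|x|^2$. This implies the first inequality.

For the last inequality we lift the problem to matrices, in the spirit of the matrix models of \cite{KT}. Let $\mathfrak g$ be $\mathfrak u(k)$, $\mathfrak{sp}(k)$ or $\mathfrak{so}(2k)$, according to the type. Identify a Cartan subalgebra with $\R^k$, and extend the Euclidean inner product invariantly to $\mathfrak g$. Each $X\in\mathfrak g$ is conjugate to a unique point $\rad X\in\overline W$. The image under $\rad$ of Brownian motion in $\mathfrak g$ is the Doob $h$-transform of $B$ killed at $\partial W$ \cite{Gra}. The set $\mathcal B=\{X\colon\rad X\in I^k\}$ is a ball for the operator norm, so it is convex and symmetric. If $p_T^{\mathcal B}$ is its Dirichlet heat kernel, then
$$
v(x):=\frac{\P_x(\tau_U>T)}{h(x)}=\int_{\mathcal B}p^{\mathcal B}_T(x,X')\,\frac{\d X'}{h(\rad X')}.
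$$

Let $\mathfrak p\supset\R^k$ be the $(-1)$-eigenspace of the Chevalley involution of $\mathfrak g$. In type A it consists of the real symmetric matrices multiplied by $\sqrt{-1}$. All root multiplicities of $\mathfrak p$ are one. Hence $\rad$ maps the Lebesgue measures of $\mathfrak g$ and $\mathfrak p$ to multiples of $h(y)^2\,\d y$ and $h(y)\,\d y$, respectively \cite[Ch.~I, Thm.~5.17]{Hel}. So the invariant measure $\d X'/h(\rad X')$ is a multiple of the Haar average of the conjugates of Lebesgue measure on $\mathfrak p$. With a constant $c_k>0$, this gives
$$
v(x)=c_k\int\Gamma({\rm Ad}_g\,x)\,\d g,\qquad\Gamma(X)=\int_{\mathfrak p\cap\mathcal B}p_T^{\mathcal B}(X,X')\,\d X' .
$$
The Dirichlet heat kernel of a convex domain is jointly log-concave, and marginals of log-concave functions are log-concave \cite{BL}. Thus $\Gamma$ is log-concave. It is also even, and continuous on $\mathcal B$. Therefore $\Gamma\le\Gamma(0)$, and $v(x)\le c_k\Gamma(0)=\lim_{y\to0}v(y)=K_\rho T^{-\alpha/2}$.
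\end{proof}

\begin{proof}[Proof of (ii)]
Passing to subsequences, we may assume that $k\e^{-\sigma/4}\to\eta\in[0,\infty)$. By \eqref{basic} we have to show that
\begin{equation}\label{wseries}
w_T(0)=\sum_\mu\e^{-T(\lambda_\mu-\lambda)}\chi_\mu(0)\,\E_f\chi_\mu\longrightarrow\e^{b\eta^2}.
\end{equation}
As in \eqref{content}, $\lambda_\mu-\lambda=b^2\sum_{(i,j)\in\mu}(k+j-i+\frac12)$, without the $\frac12$ in type D. Since no column is longer than $k$, this is at least $k|\mu|/2$. For fixed $a>0$ and large $k$, it follows that
$$
\e^{-T(\lambda_\mu-\lambda)}|\chi_\mu(0)|\le\Sigma\big(2(T-a/k)\big)^{1/2}\,\e^{-a|\mu|/2}.
$$
Choose $a$ large. By Lemmas~\ref{lem-L2} and~\ref{lem-moments}, the terms of \eqref{wseries} are then bounded by $L4^{-|\mu|}$. So we may pass to the limit separately for each value of $|\mu|$.

Fix $\mu\ne\emptyset$ and define $\eps$ by $\eps^{|\mu|}=\e^{-T(\lambda_\mu-\lambda)}$. Then
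$$
k\eps^{j_0}=k\exp\big(-\tfrac\sigma4(1+O(1/k))\big)\to\eta .
$$
At $x=0$, the trace $p_j$ equals $2k\cos(j\pi/2)$, $2k$ and $1+2k(-1)^j$ in types A, C and D. Hence $\eps^jp_j\to P_j$, where $P_{j_0}=\pm2\eta$ and all other $P_j$ vanish. Since $\chi_\mu-s_\mu(p)$ has lower degree, $\eps^{|\mu|}\chi_\mu(0)\to s_\mu(P)$.

Put $z=P_{j_0}/j_0$. For this $P$, the right-hand side of \eqref{Cauchy} is $\exp(z\Xi-j_0z^2/2)$. So $\sum_{|\mu|=d}s_\mu(P)\chi_\mu$ is the term of order $z^{d/j_0}$ in this series, and is zero if $j_0$ does not divide $d$. By Lemma~\ref{lem-moments}, its expectation converges to the corresponding term of $\exp(j_0z^2-j_0z^2/2)$. Summing over $d$ gives $\exp(j_0z^2/2)=\exp(b\eta^2)$.
\end{proof}

\begin{proof}[Proof of (iii)]
The ratio $K_\rho/K_\infty\in[0,1]$ is nondecreasing in $s$, and $F_1^{4/b}$ is a continuous distribution function. It therefore suffices to prove convergence for fixed $s$ in a dense set. For fixed $s$,
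\begin{equation}\label{edge}
\frac{\pi\rho}2=\sqrt{2bk}+\frac{s+o(1)}{\sqrt2\,(bk)^{1/6}} .
\end{equation}

\emph{Type C.} Let $H_n^0$ be the maximal height of $n$ non-colliding reflected Brownian bridges on $[0,1]$ that start and end at zero. Let $H_n^1$ be the maximal height of $n$ non-colliding Brownian excursions on $[0,1]$. By \cite[(1.15), (1.18) and Thm.~1.1]{Lie}, there are constants $c_{n,\nu}$ with
$$
\P(H_n^\nu<y)=c_{n,\nu}\,y^{-n(2n-1+2\nu)}\sum_md_\nu(m)^2\,\e^{-\pi^2|m|^2/(8y^2)},
$$
and $2^{11/6}n^{1/6}(H_n^\nu-\sqrt{2n})$ converges in distribution to $F_1$. Observe that $n_0(2n_0-1)+n_1(2n_1+1)=k^2=\alpha$. Hence \eqref{basic} and \eqref{factorC} give
\begin{equation}\label{Kennedy}
K_\rho/K_\infty=\P(H^0_{n_0}<\pi\rho/4)\,\P(H^1_{n_1}<\pi\rho/4),
\end{equation}
where the constant factor is identified by letting $\rho\to\infty$. (For one path, this is the classical relation between the maxima of the meander and the reflected bridge \cite{Ken}.) By \eqref{edge}, each factor tends to $F_1(s)$.

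\emph{Passage to the other types.} Consider the vector $Y$ of Lemma~\ref{lem-sign}. In type D replace $Y_1$ by $|Y_1|$, which does not change $\psi$. In type A, $Y$ is the spectrum of a GOE matrix $M$ with density proportional to $\e^{-\tr M^2/2}$. In types C and D, it consists of the singular values of a real standard Gaussian matrix of size $k\times(k+1)$ and $k\times k$. By \cite[Thms.~1.1 and 1.4]{RRV}, the sequence
$$
\zeta_i=\sqrt2\,(bk)^{1/6}\big(Y_{k+1-i}-\sqrt{2bk}\big),\qquad i\ge1,
$$
converges in finite-dimensional distributions. The limit $\mathfrak a_1>\mathfrak a_2>\cdots$ is the same in all three types, and $\mathfrak a_i\to-\infty$ almost surely.

With probability tending to one, $\max_i|Y_i|<\pi\rho$. On this event, \eqref{psiprod} shows that almost surely
$$
\sign\psi(Y/\rho)=(-1)^{N_++N_-},\qquad N_\pm=\#\{(i,j)\colon i\le j,\ \pm(Y_i+Y_j)>\pi\rho\}.
$$
Exclude the countably many $s$ for which some $\mathfrak a_i+\mathfrak a_j$ has an atom at $2s$. By \eqref{edge}, $N_+$ counts the pairs with $\zeta_i+\zeta_j>2s+o(1)$. On $\{\zeta_1+\zeta_n<2s-1\}$ it depends on $\zeta_1,\dots,\zeta_n$ only, and this event has probability close to one if $n$ and then $k$ are large. Therefore
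$$
\E(-1)^{N_+}\longrightarrow\Theta(s):=\E\prod_{i\le j}\sign(2s-\mathfrak a_i-\mathfrak a_j).
$$
In types C and D we have $N_-=0$, so $K_\rho/K_\infty\to\Theta(s)$ by \eqref{signformula}. The result for type C shows that $\Theta(s)=F_1(s)^2$, and this settles type D.

\emph{Type A.} Here $N_-$ has the same law as $N_+$. The limit is $\Theta(s)^2=F_1(s)^4$ once we know that the $n$ largest and the $n$ smallest rescaled eigenvalues of $M$ are asymptotically independent, for each fixed $n$. Results of this kind for the GUE are in \cite{BDN,Bor}; we give a proof for the GOE.

Let $\varphi_+$ and $\varphi_-$ be smooth bounded functions of these two groups of rescaled eigenvalues, with partial derivatives bounded by one. Let $\Pi_\pm(M)$ be the corresponding spectral projections of rank $n$. Put $M_u=uM+\sqrt{1-u^2}\,M'$, with an independent copy $M'$ of $M$. The gradient of a simple eigenvalue is the projection onto its eigenvector. So the Gaussian covariance identity gives
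$$
\begin{aligned}
|{\rm Cov}(\varphi_+,\varphi_-)|&=\Big|\int_0^1\E\tr\big(\nabla\varphi_+(M)\nabla\varphi_-(M_u)\big)\,\d u\Big|\\
&\le2k^{1/3}\int_0^1\E\tr\big(\Pi_+(M)\Pi_-(M_u)\big)\,\d u .
\end{aligned}
$$
Fix $u\in(0,1)$ and condition on $M$. By orthogonal invariance we may take $M={\rm diag}(Y)$. Let $\Lambda(y)$ be the expected sum of the $n$ smallest eigenvalues of ${\rm diag}(y)+\sqrt{1-u^2}\,M'$. This function is smooth, symmetric and concave, so $\partial_i\Lambda(uY)$ is nonincreasing in $i$. These $k$ numbers are the conditional means of the diagonal entries of $\Pi_-(M_u)$, and they add up to $n$. The last $n$ of them therefore add up to at most $n^2/k$. Thus $|{\rm Cov}(\varphi_+,\varphi_-)|\le2n^2k^{-2/3}\to0$.
\end{proof}

\begin{proof}[Proof of (iv)]
First let $\sigma\ge1$, that is, $T\ge T_1:=1/(8bk)$. Consider the nonnegative function $g=f\,q_T(0,\cdot)\in H_0^1(U)$, extended by zero to $\R^k$. With norms taken for Lebesgue measure, \eqref{qdef} gives
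$$
\|g\|_1=w_T(0)\int_Uf,\qquad\|g\|_2^2=\Sigma(2T),\qquad\frac{\|\nabla g\|_2^2}{\|g\|_2^2}=2\lambda-2(\log\Sigma)'(2T).
$$
The function $\log\Sigma$ is convex and nonnegative. By Lemma~\ref{lem-gas},
$$
-(\log\Sigma)'(2T)\le T_1^{-1}\log\Sigma(T_1)\le Lk^3 ,
$$
so that $\|\nabla g\|_2^2\le Lk^3\|g\|_2^2$. We use Nash's inequality in the form that follows from the Euclidean logarithmic Sobolev inequality \cite[Section~6.2]{BGL},
$$
\|g\|_2^{2+4/k}\le\frac2{\pi\e k}\,\|\nabla g\|_2^2\,\|g\|_1^{4/k}.
$$
It gives $\|g\|_1\ge(Lk)^{-k/2}\|g\|_2$. In the other direction, $U$ has volume at most $\pi^k/k!$, so the Cauchy--Schwarz inequality gives $\|g\|_1\le(L/k)^{k/2}\|g\|_2$. The same two bounds hold for $f$ on $U$. Dividing, and using Lemma~\ref{lem-gas} again,
\begin{equation}\label{logw}
\log w_T(0)=\tfrac12\log\Sigma(2T)+O(k)=\alpha\Psi(\sigma)+O(k\sigma),\qquad\sigma\ge1 .
\end{equation}

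Now $\lambda T=\alpha\sigma/24+O(k\sigma)$ and $\frac12\log\sigma-\frac\sigma{24}+\Psi(\sigma)=\frac34-\Phi(\sigma)$. So \eqref{basic} yields
$$
\log K_\rho=c_k-\alpha\Phi(\sigma)+O(k\sigma),\qquad\sigma\ge1,
$$
with a number $c_k$ independent of $\sigma$. At $\sigma=1$, the ratio $K_\rho/K_\infty$ is positive for every $k$ and tends to one by (iii). By monotonicity, $\log(K_\rho/K_\infty)$ is therefore bounded uniformly in $k\ge2$ and $\sigma\le1$. As $\Phi=0$ there, this proves the claim for $\sigma\le1$. It also shows that $c_k=\log K_\infty+O(k)$, which proves the claim for $\sigma\ge1$.
\end{proof}

The theorem tells us where the formulas for fixed dimension cease to hold.

\begin{corollary}[Ranges of validity]\label{cor-sharp}
Let $k\to\infty$, with $t,r$ depending on $k$.
\begin{enumerate}
\item[(a)] In all three types, $K_\rho\sim K_\infty$ if and only if $k^{2/3}(\pi^2-\sigma)\to\infty$.
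\item[(b)] In all three types, $K_\rho\sim K_0\rho^{-\alpha}\e^{-\lambda/\rho^2}$ holds uniformly in $\sigma\ge\sigma_k$ if and only if $\sigma_k-4\log k\to\infty$.
\item[(c)] In types A and C, $\P_x(\tau_{rU}>t)\sim\e^{-\lambda t/r^2}f(x/r)\int_Uf$ holds uniformly in all $x\in rU$ if and only if $b^2kt/r^2-\log k\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from (iii) and (ii). The statement in (c) means that $\sup_U|w_T-1|\to0$. In type C the origin is the identity of $G$, so $|\chi_l|\le\chi_l(0)$. By Lemma~\ref{lem-origin}, the supremum equals $w_T(0)-1$, which decreases in $T$. By (ii) it tends to zero if and only if $\sigma/4-\log k=4kT-\log k\to\infty$. Finally, the set $U$ of type A is a translate of the set $2U$ of type C.
\end{proof}

\section{The range of the large-deviation principle}\label{sec-LDP}

\noindent We return to type A and to the empirical measure $\mu_k$ in \eqref{mudef}. For probability measures $\mu$ on $[-1,1]$, let
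$$
R(\mu)=-\frac12\iint\log|u-v|\,\mu(\d u)\mu(\d v)-\frac12\log2 .
$$
This function vanishes only at the arcsine law.

\begin{theorem}[Sharp condition for the LDP]\label{thm-LDP}
In type A, let $t,r>0$ depend on $k$. If $kt/r^2\to\infty$, then for every sequence $x_k\in rU$ the laws of $\mu_k$ under $\P_{x_k}(\,\cdot\mid\tau_{rU}>t)$ satisfy a large-deviation principle in the weak topology, with speed $k^2$ and rate function $R$. Otherwise there is a sequence $x_k\in rU$ for which $\mu_k$ does not even converge in probability to the arcsine law.
\end{theorem}

\begin{proof}
By scaling take $r=1$ and $t=T$. The conditional law of $B(T)$ has density $q_T(x,\cdot)/w_T(x)$ with respect to $\P_f$. In each coordinate, $\log q_T(x,\cdot)$ is $2\pi$-periodic, and its second derivative is at least $-1/T$ by Lemma~\ref{lem-convex}. Its first derivative is thus at most $2\pi/T$ in modulus, so
\begin{equation}\label{Lip}
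|\log q_T(x,y)-\log q_T(x,y')|\le\frac{2\pi}T\sum_i|y_i-y_i'| .
\end{equation}
The density therefore lies between $\e^{-2\pi^2k/T}$ and $\e^{2\pi^2k/T}$. If $kT\to\infty$, it is $\e^{o(k^2)}$ uniformly in $x$ and $y$. Under $\P_f$, the vector $\sin y$ has density proportional to $h$ on $W\cap(-1,1)^k$. Its empirical measure satisfies the asserted principle by \cite[Thm.~3.1]{ES}, as in \cite{KS}. This proves the first assertion.

Now suppose that $\sigma\le\sigma_1<\infty$ along a subsequence. For each $k$, the conditional law of $B(T)$ is continuous in $x\in\overline U$ in total variation. It suffices to treat $x=0$, and then to choose $x_k$ close enough to $0$.

If $\sigma\le1$ infinitely often, then along these $k$ the conditional probability that $B(T)\in\frac12U$ is at least $K_{\rho/2}/K_\rho$. This tends to one by Theorem~\ref{thm-exit}(iii), since $4\sigma\le4<\pi^2$. So $\mu_k$ cannot converge to the arcsine law.

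It remains to consider $1\le\sigma\le\sigma_1$. Assume that $\mu_k$ converges to the arcsine law. For $\eps>0$, let $E_\eps$ be the set of $y\in U$ with $\sum_i|y_i-\pi(\frac ik-\frac12)|\le\eps k$. Then $B(T)\in E_\eps$ with conditional probability tending to one. Also $\int_{E_\eps}f^2\to1$, because the eigenangles of a Haar distributed symplectic matrix are asymptotically uniform. As $\int_Uq_T(0,y)f(y)^2\,\d y=1$, we have $\inf_{E_\eps}q_T(0,\cdot)\le2$ for large $k$. By \eqref{Lip} and $1/T\le8k$,
$$
w_T(0)\le2\sup_{E_\eps}q_T(0,\cdot)\le4\,\e^{32\pi\eps k^2}.
$$
For small $\eps$ this contradicts \eqref{logw}, because $\Psi(\sigma)\ge\Psi(\sigma_1)>0$.
\end{proof}

\end{document}
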